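# Estimating Binomial and Poisson Parameters with Confidence Conditional on the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to estimate binomial and Poisson parameters when the confidence level must hold conditionally on the sample size actually used, at every parameter value. The level is fixed and the margin of error $\varepsilon$ tends to zero. For a binomial parameter under absolute error, the optimal expected sample size is asymptotic to $z^2[1+2p(1-p)]/(6\varepsilon^2)$, where $z$ is the normal critical value. Thus exactly one third of the classical saving from sequential sampling survives.

This is a case of a general bound for continuously differentiable functions of several parameters under arbitrary adaptive allocation. Under a boundary and growth condition, randomized three-stage schemes attain the bound at all parameter values simultaneously. For relative error, and for Poisson absolute error, the conditional guarantee is impossible. If sample sizes of exponentially small probability are exempted, we obtain the optimal constant for every positive exponent and every continuously differentiable function.

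## 1 Introduction

Proportions and rates are among the most commonly estimated quantities, and the amount of data they require depends on their unknown values. To estimate a binomial parameter $p$ within $\varepsilon$, a fixed sample must have size about $z^2/(4\varepsilon^2)$. Sequential sampling aims at the smaller number $z^2p(1-p)/\varepsilon^2$, which Chow and Robbins [5] reached with asymptotic coverage. Chen [3, 4] constructed multistage schemes for binomial and Poisson parameters whose coverage is guaranteed at every parameter value, under absolute, relative and mixed error criteria. Further work on binomial schemes includes [9, 17].

Such a guarantee averages over all the sample sizes that might have occurred. A reader of the result knows which one did occur, and the coverage given that sample size can be far below the stated level. For this reason, conditioning on the stopping stage has been studied for group sequential trials [12], in the tradition of [10]. Conditioning is also the standard requirement in selective inference [8, 15].

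The closest work starts from a given design or class of designs. Chen and Andrews [2] find optimal conditional inference after batched adaptive experiments. Kivaranovic and Leeb [11] bound the length of conditional intervals after randomized selection in a normal model. Tarima and Flournoy [14] give a conditional Cramér–Rao bound for a given adaptive design. To our knowledge, it has remained unknown which of the precision requirements of [3] can be met conditionally, and at what least cost over all designs.

We answer both questions, the second to first order as $\varepsilon\to0$. For a binomial parameter under absolute error, the sample sizes compare as follows, in units of $z^2/\varepsilon^2$.

| Fixed sample | Classical sequential benchmark | Optimum with conditional coverage |
|---|---|---|
| $1/4$ | $p(1-p)$ | $1/6+p(1-p)/3$ |

In general, the Cramér–Rao variance is replaced by the value of a convex obstacle problem, which has a dual description by martingales. The lower bound holds at each individual parameter value and for all estimators, so there is no superefficiency. Our schemes have the conditional guarantee exactly, for every sufficiently small $\varepsilon$. Their efficiency is asymptotic.

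Section 2 contains the general theory. Sections 3 and 4 apply it to binomial and Poisson parameters, and Section 5 concludes. All proofs are in the Appendices.

Our notation is as follows. The number $\delta\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and

$$z=\Phi^{-1}(1-\delta/2),\qquad M=z^2/\varepsilon^2 .$$

The Euclidean norm is $|\cdot|$, and $\succeq$ is the positive semidefinite order. For a vector $t$ and a number $\gamma$, the vector $t+\gamma$ has coordinates $t_i+\gamma$. The Legendre transform of $\Psi$ is $\Psi^*(y)=\sup_\theta[\theta\cdot y-\Psi(\theta)]$. The letter $C$ denotes constants that do not depend on $\varepsilon$.

## 2 General Theory

### 2.1 Conditional Coverage

We observe $d$ independent sequences. The $i$-th is i.i.d. Bernoulli or i.i.d. Poisson with mean $m_i$. Let $\Omega$ be the product of the corresponding ranges $(0,1)$ or $(0,\infty)$. In terms of the natural parameter $\theta_i\in\mathbb R$, the cumulant function is $A_i(\theta_i)=\ln(1+e^{\theta_i})$ or $e^{\theta_i}$. The mean is $m_i=A_i'$ and the variance is $v_i=A_i''$.

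The quantity to be estimated is $f(m)$, where $f\in C^1(\Omega)$. Put

$$g(\theta)=f(m(\theta)),\qquad G=\nabla g\,\nabla g^{\mathsf T},\qquad A_t(\theta)=\sum_i t_iA_i(\theta_i).$$

At each step, a sampling scheme either observes one of the sequences or stops and reports an estimate $\hat f$. It may use all past observations and independent randomization, and it must stop almost surely. Let $\mathbf N=(N_1,\dots,N_d)$ be its sample sizes and let $N=\sum_iN_i$. The ordinary guarantee is

$$\Pr_\theta\{|\hat f-f(m)|<\varepsilon\}\ge1-\delta\quad\text{for all }\theta. \tag{1}$$

For $0<\kappa\le\infty$, we consider the conditional guarantee

$$\Pr_\theta\{|\hat f-f(m)|<\varepsilon\mid \mathbf N=\mathbf n\}\ge1-\delta\quad\text{whenever }\Pr_\theta\{\mathbf N=\mathbf n\}>e^{-\kappa M}. \tag{$\mathrm C_\kappa$}$$

Condition $(\mathrm C_\infty)$ is full conditional coverage, and it implies (1). A finite $\kappa$ exempts exponentially unlikely sample sizes.

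### 2.2 Lower Bound

Call $t\in[0,\infty)^d$ *$\kappa$-feasible at $\theta$* if there is a convex function $\psi:\mathbb R^d\to\mathbb R$ such that

$$\psi\le A_t,\qquad \psi(\theta)=A_t(\theta),\qquad \nabla^2\psi\succeq G\ \text{ a.e. on }\{A_t-\psi<\kappa\}. \tag{2}$$

Define

$$V_\kappa(\theta)=\inf\Big\{\sum_i t_i:\ t\text{ is $\kappa$-feasible at }\theta\Big\},\qquad \inf\emptyset=\infty .$$

We also write $V_\kappa$ as a function of the mean.

To interpret (2), let $\mathbf n\approx Mt$. Given $\mathbf N=\mathbf n$, the data form an exponential family. If its cumulant function is $M\psi$, then $\Pr\{\mathbf N=\mathbf n\}\approx e^{-M(A_t-\psi)}$. The three conditions say that this probability is at most one, that it is not exponentially small at $\theta$, and that enough conditional information remains wherever coverage is required.

**Theorem 1.** *Let $f\in C^1(\Omega)$, $0<\kappa\le\infty$, $\theta\in\mathbb R^d$ and $c<V_\kappa(\theta)$. There is $b>0$ such that, for all sufficiently small $\varepsilon$, every scheme satisfying $(\mathrm C_\kappa)$ has*

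$$\Pr_\theta\{N\le cM\}\le e^{-bM}.$$

*In particular, $\liminf_{\varepsilon\to0}\mathbb E_\theta N/M\ge V_\kappa(\theta)$ for every family of such schemes.*

### 2.3 Optimal Sampling Schemes

For $\kappa=\infty$ we use the following condition:

$$f\text{ extends to a }C^1\text{ function on }\mathbb R^d\text{ with }|m|\,|\nabla f(m)|^2\to0\text{ as }|m|\to\infty. \tag{3}$$

When all sequences are Bernoulli, (3) holds for every $f$ that is $C^1$ on a neighborhood of the closed cube. Theorem 8 shows that the condition cannot simply be dropped.

**Theorem 2.** *Let $f\in C^1(\Omega)$. Suppose that $0<\kappa<\infty$, or that $\kappa=\infty$ and (3) holds. Then $V_\kappa$ is finite. There are randomized schemes, one for each sufficiently small $\varepsilon$, that satisfy both (1) and $(\mathrm C_\kappa)$ and have*

$$\lim_{\varepsilon\to0}\mathbb E_\theta N/M=V_\kappa(\theta)\quad\text{for every }\theta .$$

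*For $\kappa=\infty$, these schemes have at most three stages.*

In the construction, a small first stage selects a smoothed solution of (2). The second stage is accepted with a probability designed to give the accepted data that cumulant function. A rejected sample, which is rare, is followed by a conservative procedure.

We call a function $V$ the *optimal constant* of a problem if $\liminf\mathbb EN/M\ge V$ everywhere for every valid family of schemes, and $\mathbb EN/M\to V$ everywhere for some valid family. Under the hypotheses of Theorem 2, the optimal constant is $V_\kappa$.

### 2.4 Evaluation of the Optimal Constant

Let $I_i(\theta,\vartheta)=A_i(\vartheta_i)-A_i(\theta_i)-A_i'(\theta_i)(\vartheta_i-\theta_i)$ be the Kullback–Leibler divergence, and put

$$B(\theta,\theta+h)=\int_0^1(1-s)\,h^{\mathsf T}G(\theta+sh)\,h\,ds .$$

**Theorem 3.** *Let $f\in C^1(\Omega)$.*

*(i) A vector $t\ge 0$ is $\infty$-feasible at $\theta$ if and only if every finitely valued martingale $\Theta_0=\theta,\Theta_1,\dots,\Theta_k$ in $\mathbb R^d$ satisfies*

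$$\mathbb E\sum_{j=1}^kB(\Theta_{j-1},\Theta_j)\le\sum_it_i\,\mathbb E\,I_i(\theta,\Theta_k).$$

*(ii) Let $d=1$ and $w_t=tI_1(\theta,\cdot)-B(\theta,\cdot)$. Then $t\ge0$ is $\kappa$-feasible at $\theta$ if and only if $w_t\ge0$ on the component of $\{w_t<\kappa\}$ containing $\theta$. In particular, with $\sigma^2=vf'^2$,*

$$V_\infty(m)=\sup_{y\in\Omega,\ y\ne m}\frac{\int_m^y[\theta(y)-\theta(x)]\,\sigma^2(x)\,dx}{\int_m^y[\theta(y)-\theta(x)]\,dx}. \tag{4}$$

*(iii) $\displaystyle\lim_{\kappa\to0}V_\kappa(m)=\Big(\sum_i\sqrt{v_i}\,|\partial_if(m)|\Big)^2$.*

The limit in (iii) is the Cramér–Rao constant under Neyman allocation. Formula (4) shows that full conditioning replaces the Cramér–Rao variance by a maximal function of it.

## 3 Estimation of Binomial Parameter

### 3.1 Control of Absolute Error

For $f(p)=p$, the obstacle problem has an explicit solution. Put

$$V(p)=\frac16+\frac{p(1-p)}3 .$$

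**Theorem 4.** *(i) For estimating $p$ within $\varepsilon$ under $(\mathrm C_\infty)$, the optimal constant is $V(p)$, and it is attained by three-stage schemes. Moreover, $V_\kappa(p)=V(p)$ whenever $\kappa>(1-2p)^4/24$.*

*(ii) For estimating the difference $p_1-p_2$ of two binomial parameters under $(\mathrm C_\infty)$, with adaptive allocation, the optimal constant satisfies*

$$\frac23\le V_\infty(p_1,p_2)\le\Big(\sqrt{V(p_1)}+\sqrt{V(p_2)}\Big)^2 .$$

*The upper bound is an equality when $p_1+p_2=1$.*

Since $\frac14-V(p)=\frac13\big[\frac14-p(1-p)\big]$, one third of the classical saving is retained at every $p$. The schemes of [3] report the sample mean. The next result shows that with this estimator no first-order saving is possible under full conditional coverage.

**Theorem 5.** *If a scheme estimates $p$ within $\varepsilon$ under $(\mathrm C_\infty)$, then every possible value of $N$ is at least $(\frac16-o(1))M$. If its estimate is the mean of all $N$ observations, then every possible value of $N$ is at least $(\frac14-o(1))M$. The $o(1)$ terms are uniform over such schemes.*

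### 3.2 Control of Relative Error

For relative error, full conditional coverage cannot be obtained at any cost.

**Theorem 6.** *Let $0<\varepsilon<1$. For every scheme and every possible value $n$ of $N$,*

$$\lim_{p\to0}\Pr_p\{|\hat p-p|<\varepsilon p\mid N=n\}=0 .$$

This includes inverse sampling, where $N$ counts Bernoulli trials. For finite $\kappa$, Theorems 1–3 with $f(p)=\ln p$ give the optimal constant for error on the logarithmic scale.

### 3.3 Control of Absolute and Relative Errors

The mixed criterion for a mean $m$ is

$$|\hat m-m|<\max(\varepsilon_a,\varepsilon_rm). \tag{5}$$

We keep $m_0=\varepsilon_a/\varepsilon_r>0$ fixed and take $\varepsilon=\varepsilon_r$. Condition $(\mathrm C_\infty)$ now refers to the event (5).

**Theorem 7.** *For a binomial parameter under (5) and $(\mathrm C_\infty)$, the optimal constant is (4) with $\sigma^2(x)=x(1-x)/\max(m_0,x)^2$. It is attained by three-stage schemes.*

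## 4 Estimation of Poisson Parameter

For a Poisson mean $\lambda$, neither of the two pure error criteria admits full conditional coverage.

**Theorem 8.** *(i) For every scheme, every possible value $n$ of $N$ and every $\varepsilon>0$,*

$$\inf_{\lambda>0}\Pr_\lambda\{|\hat\lambda-\lambda|<\varepsilon\mid N=n\}=0 .$$

*The same holds for the event $|\hat\lambda-\lambda|<\varepsilon\lambda$ when $\varepsilon<1$.*

*(ii) For absolute error and $0<\kappa<\infty$, the optimal constant under $(\mathrm C_\kappa)$ is $(\lambda+\mu)/2$, where $\mu>\lambda$ is the unique solution of*

$$\mu^2-\lambda^2-2\lambda\mu\ln(\mu/\lambda)=4\kappa .$$

The mixed criterion does admit full conditional coverage, at a logarithmic price.

**Theorem 9.** *For a Poisson parameter under (5) and $(\mathrm C_\infty)$, the optimal constant is (4) with $\sigma^2(x)=x/\max(m_0,x)^2$. It is attained by three-stage schemes. For $\lambda\ge4m_0$, it equals*

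$$\frac1\lambda\Big(\frac12+\ln\frac{\lambda}{m_0}\Big).$$

The classical constant in this range is $1/\lambda$.

## 5 Conclusion

We have found the first-order cost of making the confidence level valid at the realized sample size. Among the criteria of [3], full conditional coverage is possible for binomial absolute error and for both mixed criteria, and three stages then suffice for optimality. It is impossible for the remaining criteria. The constants $V_\kappa$ describe how the cost falls to its classical value as unlikely sample sizes are exempted. Our schemes are randomized, and we have not made explicit how small $\varepsilon$ must be.

## Appendix A. Proof of Theorem 1

We use two standard facts about convex functions on $\mathbb R^d$.

- A convex function has a second-order Taylor expansion almost everywhere. Its distributional Hessian is a positive semidefinite measure, whose absolutely continuous part has the pointwise Hessian as density [7, Sections 6.3–6.4].
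- A locally uniformly bounded sequence of convex functions has a locally uniformly convergent subsequence [13, Theorem 10.9].

Since $\psi(\vartheta)\ge2\psi(\theta)-\psi(2\theta-\vartheta)$, the second fact needs only local upper bounds and a lower bound along a bounded sequence of points.

**Lemma 1.** *Let $H$ be a continuous field of symmetric matrices on an open set $O$. A continuous function $\psi$ satisfies $\nabla^2\psi\succeq H$ on $O$ in the sense of distributions if and only if*

$$\psi(\theta+h)+\psi(\theta-h)-2\psi(\theta)\ge\int_{-1}^1(1-|s|)\,h^{\mathsf T}H(\theta+sh)\,h\,ds \tag{6}$$

*for all segments $[\theta-h,\theta+h]\subset O$. For convex $\psi$, this is equivalent to $\nabla^2\psi\succeq H$ a.e. on $O$. If a convex $\psi$ satisfies these conditions with $H=G$, then*

$$\psi(\vartheta)\ge\psi(\theta)+\zeta\cdot(\vartheta-\theta)+B(\theta,\vartheta) \tag{7}$$

*whenever $[\theta,\vartheta]\subset O$ and $\zeta$ is a subgradient of $\psi$ at $\theta$.*

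**Proof.** For smooth $\psi$, the first equivalence is Taylor's formula. The general case follows by mollifying $\psi$ and $H$ together. The second equivalence follows from the first fact above.

For (7), let $h=\vartheta-\theta$. By (6), the function $s\mapsto\psi(\theta+sh)-B(\theta,\theta+sh)$ is midpoint convex on $[0,1]$, hence convex. Its right derivative at $0$ is at least $\zeta\cdot h$. $\square$

Let $S$ be an event of positive probability. Suppose that $S$, and the estimate $\hat f$ on $S$, are determined by the randomization and the first $n_i$ observations of each sequence. The event $\{\mathbf N=\mathbf n\}$ is of this kind. If $K$ is the vector of sums of these observations, then

$$\Pr_\theta\{S,\ K=k,\ \hat f\in da\}=e^{\theta\cdot k-A_{\mathbf n}(\theta)}\,\nu(k,da), \tag{8}$$

where $\nu$ does not depend on $\theta$. Hence

$$\psi_S(\theta)=\frac{\ln\Pr_\theta\{S\}+A_{\mathbf n}(\theta)}M=\frac1M\ln\sum_ke^{\theta\cdot k}\,\nu(k,\mathbb R)$$

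is convex.

The conditional law of $K$ may be far from normal. We therefore choose a prior that cancels its normalizing constant and makes the posterior exactly a truncated normal. The Bayes bound for a normal posterior is classical [16], and testing with quadratics comes from the theory of viscosity solutions [6].

**Lemma 2.** *Along a sequence $\varepsilon\to0$, let $S=S_\varepsilon$ be events as above, and suppose that $\psi_S-c_\varepsilon\to\psi$ locally uniformly for some constants $c_\varepsilon$. Let $O$ be open. Suppose that on each compact subset of $O$, for all small $\varepsilon$,*

$$\Pr_\theta\{|\hat f-g(\theta)|<\varepsilon\mid S\}\ge1-\delta .$$

*Then $\nabla^2\psi\succeq G$ a.e. on $O$.*

**Proof.** Let $\theta_1\in O$ be a point where $\psi$ has a second-order expansion. We may assume $\nabla g(\theta_1)\ne0$. Fix $\eta\in(0,1)$, and put

$$H=\nabla^2\psi(\theta_1)+\eta\,\mathrm{Id},\qquad s=\big(\nabla g(\theta_1)^{\mathsf T}H^{-1}\nabla g(\theta_1)\big)^{1/2}.$$

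After an affine change of coordinates, $\theta_1=0$, $H=\mathrm{Id}$ and $\nabla g(0)=(s,0,\dots,0)$. Let

$$\phi(\theta)=\psi(0)+\nabla\psi(0)\cdot\theta+|\theta|^2/2 .$$

Choose $r>0$ so that $Q=\{|\theta|\le4r\}$ lies in $O$, the function $\psi-\phi$ has its unique maximum over $Q$ at $0$, and $\partial_1g\ge(1-\eta)s$ on $Q$.

Draw $\theta$ from the density on $Q$ proportional to $e^{M(\psi_S-\phi)}$. Then draw the data from $\Pr_\theta\{\cdot\mid S\}$. Call the joint law $\Pi$. Uniform convergence gives $\Pi\{|\theta|>r\}\to0$.

By (8), the factor $e^{M\psi_S}$ cancels in the joint density. The posterior law of $\theta$ is therefore $\mathcal N(x,M^{-1}\mathrm{Id})$ conditioned on $Q$, where the center $x$ depends on the data.

If $|x|>2r$, translation by $rx/|x|$ maps $\{|\theta|\le r\}$ into $Q$ and decreases $|\theta-x|^2$ by at least $r^2$. The posterior mass of $\{|\theta|\le r\}$ is then at most $e^{-Mr^2/2}$. Consequently,

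$$\Pi\{|x|>2r\}\le\Pi\{|\theta|>r\}+e^{-Mr^2/2}\to0 .$$

If $|x|\le2r$, the law $\mathcal N(x,M^{-1}\mathrm{Id})$ gives $Q$ mass $1-o(1)$, uniformly in $x$. Every line parallel to the first axis meets $\{\theta\in Q:|g(\theta)-\hat f|<\varepsilon\}$ in an interval of length at most $2\varepsilon/((1-\eta)s)$. Since $\varepsilon\sqrt M=z$, we obtain

$$1-\delta\le\Pi\{|\hat f-g(\theta)|<\varepsilon\}\le2\Phi\Big(\frac z{(1-\eta)s}\Big)-1+o(1).$$

Thus $(1-\eta)s\le1$. In the original coordinates, this says $H\succeq(1-\eta)^2G(\theta_1)$. Let $\eta\to0$. $\square$

We can now prove Theorem 1. If it fails, there are schemes satisfying $(\mathrm C_\kappa)$ along a sequence $\varepsilon\to0$ with $M^{-1}\ln\Pr_\theta\{N\le cM\}\to0$. At most $(cM+1)^d$ vectors $\mathbf n$ have sum at most $cM$. For one of them, $S=\{\mathbf N=\mathbf n\}$ therefore satisfies $M^{-1}\ln\Pr_\theta\{S\}\to0$.

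Along a subsequence, $\mathbf n/M\to t$ with $\sum_it_i\le c$. We have $\psi_S\le A_{\mathbf n/M}$ and $\psi_S(\theta)\to A_t(\theta)$. Along a further subsequence, $\psi_S$ converges locally uniformly to a convex $\psi\le A_t$ with $\psi(\theta)=A_t(\theta)$.

On each compact subset of $O=\{A_t-\psi<\kappa\}$, the probability of $S$ eventually exceeds $e^{-\kappa M}$. Lemma 2 applies and shows that $t$ is $\kappa$-feasible at $\theta$. This contradicts $c<V_\kappa(\theta)$. $\square$

## Appendix B. Proof of Theorem 2

Assume the hypotheses of Theorem 2. Put $D=\operatorname{diag}(v_i)$ and $\xi_i=\sqrt{v_i}\,\partial_if$, so that $G=D^{1/2}\xi\xi^{\mathsf T}D^{1/2}$. In both families $v_i\le m_i$, and $\ln v_i$ and $\ln m_i$ are $1$-Lipschitz functions of $\theta_i$.

Under (3), $\xi$ is continuous on the closure of $\Omega$ and vanishes at infinity. It is then bounded and uniformly continuous as a function of $\theta$.

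The proof rests on four lemmas.

**Lemma 3.** *$V_\kappa$ is finite and lower semicontinuous.*

**Proof.** Let all $t_i$ equal a large number $T$. Under (3), $\psi=A_t$ satisfies (2). For finite $\kappa$, take $\psi=A_t-\frac T2\sum_iI_i(\theta,\cdot)$. Its Hessian is $TD/2$, and $\{A_t-\psi<\kappa\}$ shrinks to $\theta$ as $T\to\infty$. So (2) holds for large $T$.

Next, let $t^k$ be feasible at $\theta^k$ with function $\psi_k$, where $t^k\to t$ and $\theta^k\to\theta$. A subsequence of $\psi_k$ converges locally uniformly to some $\psi$. Every compact subset of $\{A_t-\psi<\kappa\}$ eventually lies in $\{A_{t^k}-\psi_k<\kappa\}$. Distributional inequalities pass to the limit, so $t$ is feasible at $\theta$ by Lemma 1. $\square$

The next lemma enlarges the contact point in (2) to a neighborhood. It uses a form of inf-convolution [6].

**Lemma 4.** *Let $t$ be $\kappa$-feasible at $\theta_0$, and let $\gamma>0$. There are $c\in(0,1)$ and a smooth function $u\ge0$, vanishing near $\theta_0$ and tending to infinity as $|\theta|\to\infty$, such that*

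$$\nabla^2(A_{t+2\gamma}-u)\succeq0\ \text{ on }\mathbb R^d,\qquad \nabla^2(A_{t+2\gamma}-u)\succeq G\ \text{ on }\{u\le\kappa+2c\}.$$

**Proof.** With $\psi$ from (2), put

$$u_0=A_t-\psi+\gamma\sum_iI_i(\theta_0,\cdot).$$

This function is continuous and nonnegative, vanishes at $\theta_0$, and tends to infinity.

If $\kappa=\infty$, put $\chi=1$ and $c=1/2$. If $\kappa<\infty$, the closed set $\{A_t-\psi\ge\kappa\}$ excludes $\theta_0$, so $u_0\ge\kappa+4c$ on it for some $c\in(0,1)$. In this case choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals $1$ where $u_0\le\kappa+3c$ and $0$ where $u_0\ge\kappa+4c$. It has compact support.

In both cases $\nabla^2\psi\succeq\chi G$ a.e. Hence, in the sense of distributions,

$$\nabla^2u_0\preceq L:=\nabla^2A_{t+\gamma}-\chi G=D^{1/2}\big[\operatorname{diag}(t+\gamma)-\chi\,\xi\xi^{\mathsf T}\big]D^{1/2}.$$

The bracket is bounded and uniformly continuous, and each $\ln v_i$ is Lipschitz. So for all small $r>0$,

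$$L(\theta+h)\preceq L(\theta)+\gamma D(\theta)\qquad\text{for all }\theta\text{ and }|h|\le3r .$$

Let $\omega$ be a smooth probability density supported in $\{|y|\le r\}$, and define

$$u(\theta)=\int\omega(y)\min_{|h|\le2r}u_0(\theta+y+h)\,dy .$$

Then $u$ is smooth and nonnegative, vanishes within distance $r$ of $\theta_0$, and tends to infinity.

Each translate of $u_0$ used here satisfies the reverse of (6) with $H=L+\gamma D$. This inequality passes to the minimum, as one sees by choosing the minimizing translate at the midpoint. It also passes to averages. Therefore $\nabla^2u\preceq L+\gamma D$, that is, $\nabla^2(A_{t+2\gamma}-u)\succeq\chi G$.

Finally, let $\kappa<\infty$. A point with $u\le\kappa+2c$ lies within $3r$ of the compact set $\{u_0\le\kappa+2c\}$. If $r$ is small enough, $\chi=1$ at all such points. $\square$

We next describe the *acceptance step*. Its ingredients are:

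- a vector $\tau\in(0,\infty)^d$ and a smooth $u\ge0$ such that $\Psi=A_\tau-u$ has positive definite Hessian everywhere;
- a compact set $Q_1$ and a function $\tilde g\in C^1(\mathbb R^d)$ with $\nabla^2\Psi\succ\nabla\tilde g\nabla\tilde g^{\mathsf T}$ on $Q_1$;
- a closed ball $Q$ containing $Q_1$ in its interior.

Assume that $M\tau$ has integer coordinates. Take $M\tau_i$ observations from sequence $i$, and let $Y$ be the vector of sums divided by $M$. If $Y=\nabla\Psi(\hat\theta)$ for some $\hat\theta\in Q$, accept with probability

$$\exp\{-M[\Psi^*(Y)-A_\tau^*(Y)]\} \tag{9}$$

and, on acceptance, report $\tilde g(\hat\theta)$. In all other cases reject.

**Lemma 5.** *There are $C$ and $\delta'<\delta$ such that the following hold for large $M$.*

*(a) For all $\theta$, $\Pr_\theta\{\text{accept}\}\le CM^{d/2}e^{-Mu(\theta)}$.*

*(b) For $\theta\in Q_1$, $\Pr_\theta\{\text{accept}\}\ge C^{-1}e^{-Mu(\theta)}$ and*

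$$\Pr_\theta\{|\tilde g(\hat\theta)-\tilde g(\theta)|\ge\varepsilon\mid\text{accept}\}\le\delta'.$$

*(c) If $u=0$ on an open set $O\subset Q_1$, the probability of rejection is exponentially small in $M$, uniformly on compact subsets of $O$.*

**Proof.** The map $\nabla\Psi$ is a diffeomorphism onto an open set, on which $A_\tau^*\le\Psi^*<\infty$. Thus (9) is a probability. Also, $\mathcal Y=\nabla\Psi(Q)$ is a compact subset of the interior of the domain of $A_\tau^*$. That interior is the product of the intervals $(0,\tau_i)$ or $(0,\infty)$.

Stirling's formula gives, uniformly for $y\in\mathcal Y\cap M^{-1}\mathbb Z^d$ and all $\theta$,

$$\Pr_\theta\{Y=y\}=(1+o(1))\,M^{-d/2}a(y)\,e^{-M[A_\tau^*(y)-\theta\cdot y+A_\tau(\theta)]},$$

where $a$ is positive and continuous. Multiplying by (9), we get

$$\Pr_\theta\{Y=y,\ \text{accept}\}=(1+o(1))\,M^{-d/2}a(y)\,e^{-Mu(\theta)}e^{-M\Delta(y,\theta)}, \tag{10}$$

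where $\Delta(y,\theta)=\Psi^*(y)-\theta\cdot y+\Psi(\theta)\ge0$. There are $O(M^d)$ lattice points in $\mathcal Y$, which proves (a).

For (b), consider any sequence $\theta=\theta_M\to\theta_*$ in $Q_1$, and put $x=\sqrt M(y-\nabla\Psi(\theta))$. The eigenvalues of $\nabla^2\Psi$ are bounded above and away from zero on $Q$. Hence $M\Delta\ge|x|^2/C$ for $y\in\mathcal Y$. Moreover, locally uniformly in $x$,

$$M\Delta\to\tfrac12x^{\mathsf T}[\nabla^2\Psi(\theta_*)]^{-1}x .$$

The sums of (10), multiplied by $e^{Mu(\theta)}$, are thus dominated Riemann sums for a normal integral.

It follows that $e^{Mu(\theta)}\Pr_\theta\{\text{accept}\}$ has a positive limit. Given acceptance, $\sqrt M(Y-\nabla\Psi(\theta))$ converges in law to $\mathcal N(0,\nabla^2\Psi(\theta_*))$. By the delta method, $\sqrt M(\tilde g(\hat\theta)-\tilde g(\theta))$ converges conditionally to a centered normal law with variance $\nabla\tilde g^{\mathsf T}(\nabla^2\Psi)^{-1}\nabla\tilde g$, evaluated at $\theta_*$. The maximum of this variance over $Q_1$ is less than one. Since $\varepsilon\sqrt M=z$ and $Q_1$ is compact, (b) follows.

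For (c), if $Y\in\nabla A_\tau(O)$, then $\hat\theta\in O$ and $\Psi^*(Y)=A_\tau^*(Y)$, so acceptance is certain. As $\mathbb E_\theta Y=\nabla A_\tau(\theta)$, the Chernoff bound finishes the proof. $\square$

**Lemma 6.** *Let $f$ satisfy (3), let $\varepsilon\le1$, and let $\bar X$ be the vector of means of fixed samples of sizes at least $TM$. The inequality $\Pr\{|f(\bar X)-f(m)|\ge\varepsilon\}\le\delta/2$ holds*

*(a) for all $m$, if $T$ is large enough;*

*(b) for any given $T>0$, if $|m|$ is large enough.*

*The thresholds do not depend on $\varepsilon$.*

**Proof.** By Chebyshev's inequality, $|\bar X-m|\le C\varepsilon\sqrt{|m|/T}$ with probability at least $1-\delta/2$, where $C$ depends only on $d$ and $\delta$. In either case this bound is at most $(1+|m|)/2$. The mean value theorem then gives

$$|f(\bar X)-f(m)|\le C\varepsilon\sqrt{2/T}\,\sup\Big\{\sqrt{1+|x|}\,|\nabla f(x)|:\ 1+|x|\ge\tfrac12(1+|m|)\Big\}.$$

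By (3), the supremum is bounded and tends to zero as $|m|\to\infty$. $\square$

We now construct the schemes. Fix a compact set $F\subset\mathbb R^d$ and $\gamma>0$ with $1/\gamma$ an integer. We shall obtain, for all small $\varepsilon$, a scheme that satisfies (1) and $(\mathrm C_\kappa)$ on the whole parameter space and has

$$\mathbb E_\theta N/M\le V_\kappa(\theta)+(5d+3)\gamma\qquad\text{for }\theta\in F. \tag{11}$$

We may decrease $\varepsilon$ so that $M\gamma$ is an integer. This increases $M$ by a bounded amount and does not affect the estimates below. Every stage uses fresh observations.

**First stage.** For each $\theta_0\in F$, choose a feasible $t$ with $\sum_it_i\le V_\kappa(\theta_0)+\gamma$. Take $u$ from Lemma 4, and choose $\tau\in\gamma\mathbb Z^d$ with $t+4\gamma\le\tau\le t+5\gamma$. Then $\Psi=A_\tau-u$ satisfies

$$\nabla^2\Psi\succeq2\gamma D\ \text{ on }\mathbb R^d,\qquad\nabla^2\Psi\succeq G+2\gamma D\ \text{ on }\{u\le\kappa+2c\}. \tag{12}$$

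By Lemmas 3 and 4, there is $\rho>0$ such that $u=0$ and $V_\kappa>V_\kappa(\theta_0)-\gamma$ within distance $5\rho$ of $\theta_0$. Cover $F$ by finitely many of the resulting open balls, with centers $\theta^j$ and radii $\rho_j$. Use the smallest of the corresponding constants $c$.

Take $\lceil\sqrt M\rceil$ observations from each sequence. Select the first $j$ for which the natural parameter of the sample mean is within $2\rho_j$ of $\theta^j$. If there is none, select $j=1$. The second stage uses the $\tau$ and $u$ belonging to $j$.

By the Chernoff bound, there is $b>0$ such that, uniformly for $\theta\in F$, the selected index has $|\theta-\theta^j|\le3\rho_j$ except with probability $O(e^{-b\sqrt M})$. For such an index,

$$\sum_i\tau_i\le V_\kappa(\theta)+(5d+2)\gamma . \tag{13}$$

**Remaining stages when $\kappa<\infty$.** Run the acceptance step with $\tilde g=g$ and $Q_1=\{u\le\kappa+2c\}$. Apply Lemma 5(b) on $Q_1$ and Lemma 5(a) off $Q_1$. For large $M$, all $j$ and all $\theta$, this gives

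$$\Pr_\theta\{\text{accept and err}\mid j\}\le\delta'\Pr_\theta\{\text{accept}\mid j\}+e^{-(\kappa+c)M},$$

with a common $\delta'<\delta$.

After a rejection, use an open-ended rule of the kind in [3, Theorems 3, 6 and 7]. At step $\ell\ge1$, take $n_\ell=2^\ell M^2$ observations from each sequence. Put $c_\ell=(\kappa+1)M+\ell+\ln(2d)$ and

$$W_\ell=\Big\{x\in\Omega:\ \big|\sqrt{x_i}-\sqrt{\bar X_i}\big|\le\sqrt{c_\ell/n_\ell}\ \text{ for all }i\Big\}.$$

Stop when the oscillation of $f$ on $W_\ell$ is less than $\varepsilon$, and report its value at a point of $W_\ell$.

In both families, the divergence between means $x$ and $m$ is at least $(\sqrt x-\sqrt m)^2$. The Chernoff bound gives $\Pr\{m\notin W_\ell\}\le e^{-(\kappa+1)M-\ell}$. So this rule errs with probability at most $e^{-(\kappa+1)M}$.

Also, $c_\ell/n_\ell\le C\ell2^{-\ell}\varepsilon^2$, and $f$ is locally Lipschitz. On each compact set of parameters there is therefore an $\ell_0$, independent of $\varepsilon$, such that $m\in W_\ell$ forces stopping when $\ell\ge\ell_0$. Since $\sum_\ell 2^\ell e^{-\ell}<\infty$, the rule stops almost surely, and its expected sample size is $O(M^2)$ uniformly on $F$.

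On acceptance, $\mathbf N$ is determined by $j$. Hence, for all $\theta$ and $\mathbf n$,

$$\Pr_\theta\{\text{error},\ \mathbf N=\mathbf n\}\le\delta'\Pr_\theta\{\mathbf N=\mathbf n\}+2e^{-(\kappa+c)M}.$$

Likewise, $\Pr_\theta\{\text{error}\}\le\delta'+2e^{-(\kappa+c)M}$. These bounds give $(\mathrm C_\kappa)$ and (1) for small $\varepsilon$. By Lemma 5(c), the probability of rejection is $O(e^{-b\sqrt M})$ on $F$. Together with (13), this proves (11).

**Remaining stages when $\kappa=\infty$.** Coverage is now required up to the boundary of $\Omega$ and at infinity. To handle the boundary, we perturb the second-stage observations. Flip each Bernoulli observation with probability $\eta<1/2$, and add an independent Poisson$(\eta)$ variable to each Poisson observation. The new means are

$$m_i'=\eta+(1-2\eta)m_i\qquad\text{or}\qquad m_i'=m_i+\eta .$$

Let $\theta'$ be their natural parameter. Define $f_\eta$ on $\mathbb R^d$ by $f_\eta(m')=f(m)$, and form $g_\eta$, $G_\eta$ and $\xi_\eta$ from $f_\eta$.

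The function $f_\eta$ satisfies (3). As $\eta\to0$, we have $\xi_\eta\to\xi$ uniformly on $\Omega$, since convergence is uniform on bounded sets and (3) controls the tails uniformly in small $\eta$. Fix $\eta$ so small that $G_\eta\preceq G+\gamma D$ everywhere and $|\theta'-\theta|\le\min_j\rho_j$ on $F$. By (12), $\nabla^2\Psi\succ G_\eta$ everywhere.

By Lemma 6(b) with $T=\gamma$, there is $R$ such that $f_\eta(\bar X)$, computed from the perturbed second-stage sample, errs with probability at most $\delta/2$ whenever $|m'|>R$. The possible values of $\theta'$ with $|m'|\le R$ form a bounded set. Choose $\beta\ge1$ such that $u\le\beta-1$ on this set, and put $Q_1=\{u\le\beta+1\}$.

The second stage has two exits. With probability $e^{-\beta M}$, independently of the data, it reports $f_\eta(\bar X)$; call this the plain exit. Otherwise it runs the acceptance step on the perturbed data with $\tilde g=g_\eta$. There are three cases.

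1. If $u(\theta')\le\beta-1$, Lemma 5(b) applies. The ratio of the probability of the plain exit to that of acceptance is $O(e^{-M})$.
2. If $\beta-1<u(\theta')\le\beta+1$, then $|m'|>R$ and $\theta'\in Q_1$. The conditional error probabilities of the two exits are at most $\delta/2$ and $\delta'$.
3. If $u(\theta')>\beta+1$, then $|m'|>R$. By Lemma 5(a), the ratio of the probability of acceptance to that of the plain exit is $O(M^{d/2}e^{-M})$.

Thus, given $j$ and termination at the second stage, the error probability is at most $\max(\delta',\delta/2)+o(1)$, uniformly over all parameter values. This is less than $\delta$ for small $\varepsilon$.

After a rejection, take a third stage of $\lceil TM\rceil$ unperturbed observations from each sequence, with $T$ from Lemma 6(a), and report $f(\bar X)$. This sample is independent of the earlier stages, so its conditional error probability is at most $\delta/2$.

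The vector $\mathbf N$ is determined by $j$ and the terminal stage, so $(\mathrm C_\infty)$ holds. We always have $N=O(M)$. For $\theta\in F$, the selected index has $|\theta'-\theta^j|\le4\rho_j$ with probability tending to one uniformly. Lemma 5(c) and (13) now give (11).

**Passage to the limit.** Let $\gamma=1/k$ and $F=\{|\theta|\le k\}$. The construction is valid and satisfies (11) for all $\varepsilon$ below some $\varepsilon_k>0$. Let $k\to\infty$ slowly enough as $\varepsilon\to0$ that $\varepsilon<\varepsilon_k$. The resulting family has $\limsup\mathbb E_\theta N/M\le V_\kappa(\theta)$ for every $\theta$. Theorem 1 gives the matching lower bound. $\square$

## Appendix C. Proof of Theorem 3

(i) We follow Burkholder's correspondence between martingale inequalities and special functions [1]. For a martingale starting at $\theta$,

$$\sum_it_i\,\mathbb EI_i(\theta,\Theta_k)=\mathbb EA_t(\Theta_k)-A_t(\theta).$$

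If $\psi$ satisfies (2) with $\kappa=\infty$, apply (7) at each step and take expectations. This gives

$$\mathbb E\sum_jB(\Theta_{j-1},\Theta_j)\le\mathbb E\psi(\Theta_k)-\psi(\theta)\le\mathbb EA_t(\Theta_k)-A_t(\theta).$$

Conversely, assume the martingale inequality. Define

$$\psi(\vartheta)=\inf\mathbb E\Big[A_t(\Theta_k)-\sum_jB(\Theta_{j-1},\Theta_j)\Big],$$

where the infimum is over finitely valued martingales starting at $\vartheta$, with $k\ge0$. Then $\psi\le A_t$ and $\psi(\theta)=A_t(\theta)$. Concatenating martingales shows that

$$\psi(\vartheta)\le\mathbb E[\psi(\Theta_1)-B(\vartheta,\Theta_1)]$$

for every finitely valued $\Theta_1$ with mean $\vartheta$. Taking $\vartheta=\theta$ and $\Theta_1=\theta\pm h$ shows that $\psi$ is finite everywhere. Since $B\ge0$, it is convex. Taking $\Theta_1=\vartheta\pm h$ gives (6) with $H=G$. By Lemma 1, $t$ is feasible.

(ii) Let $J$ be the component of $\{w_t<\kappa\}$ containing $\theta$. Suppose that $\psi$ satisfies (2), and let $J'$ be the component of $\{A_t-\psi<\kappa\}$ containing $\theta$. A subgradient of $\psi$ at $\theta$ is also a subgradient of $A_t$, so it equals $A_t'(\theta)$. By (7), $0\le A_t-\psi\le w_t$ on the closure of $J'$. Thus $w_t\ge\kappa$ at the finite endpoints of $J'$. Hence $J\subset J'$, and $w_t\ge0$ on $J$.

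Conversely, suppose that $w_t\ge0$ on $J$. Put $\psi=A_t-w_t$ on $J$ and $\psi=A_t-\kappa$ elsewhere. Then $\psi$ is continuous, $\psi''=G$ on $J$, and any jumps of $\psi'$ at the endpoints of $J$ are upward. So $\psi$ is convex and satisfies (2).

For $\kappa=\infty$, this gives $V_\infty=\sup_{\vartheta\ne\theta}B(\theta,\vartheta)/I_1(\theta,\vartheta)$. Here

$$B=\int_\theta^\vartheta(\vartheta-s)g'(s)^2\,ds,\qquad I_1=\int_\theta^\vartheta(\vartheta-s)v(s)\,ds .$$

Substituting $x=m(s)$, $dx=v\,ds$ and $g'=vf'$ yields (4).

(iii) If $t$ is feasible at $\theta$, then (2) and (6) with $h\to0$ give $\nabla^2A_t(\theta)\succeq G(\theta)$. Conversely, assume this inequality and let $\gamma>0$. The function $\psi=A_{t+2\gamma}-\gamma\sum_iI_i(\theta,\cdot)$ has Hessian $\nabla^2A_{t+\gamma}$, which dominates $G$ near $\theta$. So $t+2\gamma$ is $\kappa$-feasible for all small $\kappa$.

The matrix inequality is equivalent to $\sum_i\xi_i^2/t_i\le1$, with $0/0=0$. By the Cauchy–Schwarz inequality, the least value of $\sum_it_i$ under this constraint is $(\sum_i|\xi_i|)^2$. $\square$

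## Appendix D. Proofs of Theorems 4 and 5

**Theorem 4(i).** Condition (3) holds, so it suffices to compute $V_\kappa$. Put $a=p-\frac12$ and $t=V(p)=\frac14-\frac13a^2$. Let $q$ be the mean corresponding to $\vartheta$, and put $x=q-\frac12$. Since $g'=v$,

$$w_t'(\vartheta)=\int_p^q[t-y(1-y)]\,dy=\tfrac13\,x\,(x^2-a^2).$$

The reflection $\vartheta\mapsto-\vartheta$ changes the sign of $x$, so $w_t$ is even. Its global minima are at $x=\pm a$, where it vanishes. By Theorem 3(ii), $t$ is $\kappa$-feasible for every $\kappa$.

Between these two points, the maximum of $w_t$ is

$$\int_0^{|a|}\frac{x(a^2-x^2)}{3(\frac14-x^2)}\,dx\le\frac{4a^2}3\int_0^{|a|}x\,dx=\frac{(1-2p)^4}{24}.$$

Let $t'<t$ and $\kappa>(1-2p)^4/24$. If $p\ne\frac12$, then $w_{t'}\le w_t<\kappa$ for $q$ between $p$ and $1-p$, while $w_{t'}<0$ at $q=1-p$. If $p=\frac12$, then $w_{t'}''(\theta)<0$, so $w_{t'}$ is negative near $\theta$. In both cases $t'$ is not $\kappa$-feasible. $\square$

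**Theorem 4(ii).** Condition (3) again holds. Let $\psi_i$ satisfy (2) for the single parameter $p_i$, with $t=V(p_i)$ and $\kappa=\infty$. For $0<\alpha<1$, the function

$$\psi(\theta)=\frac{\psi_1(\theta_1)}\alpha+\frac{\psi_2(\theta_2)}{1-\alpha}$$

has $\nabla^2\psi\succeq G$ by the Cauchy–Schwarz inequality. Hence $\big(V(p_1)/\alpha,\ V(p_2)/(1-\alpha)\big)$ is feasible. Minimizing its sum over $\alpha$ gives the upper bound.

Now let $t$ be any feasible vector, with function $\psi$. Write $A(s)=\ln(1+e^s)$, and put $\varphi(s)=\psi(s,-s)+t_2s$. Since $A(-s)=A(s)-s$, we have $\varphi\le(t_1+t_2)A$. The slopes of the convex function $\varphi$ therefore lie in $[0,t_1+t_2]$. By (6), $\varphi''\ge4v^2$. Since

$$\int_{\mathbb R}v(s)^2\,ds=\int_0^1p(1-p)\,dp=\frac16, \tag{14}$$

we get $t_1+t_2\ge\frac23$. If $p_1+p_2=1$, the contact point lies on the line $(s,-s)$. Then $\varphi/4$ shows that $(t_1+t_2)/4$ is feasible for the single parameter $p_1$. So $t_1+t_2\ge4V(p_1)$, which equals the upper bound. $\square$

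**Theorem 5.** Consider schemes along a sequence $\varepsilon\to0$, with possible sample sizes $n$ such that $n/M\to t<\infty$. Let $S=\{N=n\}$. The slopes of $\psi_S$ lie in $[0,n/M]$. Along a subsequence, $\psi_S-\psi_S(0)$ converges locally uniformly to a convex $\psi$ with slopes in $[0,t]$. Lemma 2 gives $\psi''\ge v^2$ a.e., so $t\ge\frac16$ by (14).

Suppose the estimate is $K/n$. For all $\theta$ and $h$, conditional coverage gives

$$\psi_S(\theta+h)-\psi_S(\theta)=\frac1M\ln\mathbb E_\theta[e^{hK}\mid S]\ge\frac{\ln(1-\delta)}M+\frac nM\,(hp-|h|\varepsilon).$$

In the limit, $tp$ is a subgradient of $\psi$ at every $\theta$. Hence $\psi''=tv$ a.e. Together with $\psi''\ge v^2$, this gives $t\ge\frac14$. $\square$

## Appendix E. Proofs of Theorems 6 and 8

**Relative error in either family.** Let $S=\{N=n\}$, and let $k_0$ be the smallest $k$ with $\nu(k,\mathbb R)>0$ in (8). As $m\to0$, we have $\Pr_m\{K=k_0\mid S\}\to1$. Given $S$ and $K=k_0$, the law of $\hat m$ does not depend on $m$. Coverage requires $0<\hat m<2m$, and the probability of this event under a fixed law tends to zero. This proves Theorem 6 and the second assertion of Theorem 8(i). $\square$

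**Poisson absolute error.** For an integer $j\ge1$, draw $\lambda$ from the density proportional to $\Pr_\lambda\{S\}\,\lambda^je^{-\lambda}$. Then draw the data from $\Pr_\lambda\{\cdot\mid S\}$. By (8), the posterior is a gamma law with shape $K+j+1$ and rate $n+1$. Its density is at most $(n+1)/\sqrt{2\pi j}$, by Stirling's inequality. Therefore

$$\inf_\lambda\Pr_\lambda\{|\hat\lambda-\lambda|<\varepsilon\mid S\}\le\frac{2\varepsilon(n+1)}{\sqrt{2\pi j}} .$$

Letting $j\to\infty$ completes the proof of Theorem 8(i). $\square$

**Theorem 8(ii).** Apply Theorems 1–3 with $f(\lambda)=\lambda$. Writing $y=e^\vartheta$ and $\mu=2t-\lambda$, we have

$$w_t'(\vartheta)=\tfrac12(y-\lambda)(\mu-y).$$

If $\mu\le\lambda$, then $w_t$ is negative immediately to the right of $\theta$, so $t$ is not feasible. If $\mu>\lambda$, then $w_t$ is positive to the left of $\theta$. To the right, it rises until $y=\mu$ and then decreases to $-\infty$. Thus $t$ is feasible exactly when

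$$\int_\lambda^\mu\frac{(y-\lambda)(\mu-y)}{2y}\,dy=\frac14\Big[\mu^2-\lambda^2-2\lambda\mu\ln\frac\mu\lambda\Big]\ge\kappa .$$

The integral increases strictly from $0$ to $\infty$ as $\mu$ increases from $\lambda$. $\square$

## Appendix F. Proofs of Theorems 7 and 9

Put $r(x)=\max(m_0,|x|)$ and $f(m)=\int_0^mdx/r(x)$. This is an increasing bijection of $\mathbb R$ satisfying (3). Since $r$ is $1$-Lipschitz, for $\varepsilon<1$ we have

$$|f(\hat m)-f(m)|<\frac\varepsilon{1+\varepsilon}\ \Longrightarrow\ |\hat m-m|<\varepsilon r(m)\ \Longrightarrow\ |f(\hat m)-f(m)|<\frac\varepsilon{1-\varepsilon}.$$

The middle event is (5). Theorems 1–3 therefore give Theorem 7 and the first two assertions of Theorem 9.

For the explicit value, shift the natural parameter so that the Poisson mean is $m_0e^\vartheta$. Put $s=\ln(\lambda/m_0)$. Then $G(\vartheta)=\min(e^{2\vartheta},1)=h''(\vartheta)$, where

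$$h(\vartheta)=\begin{cases}e^{2\vartheta}/4,&\vartheta\le0,\\[2pt] \frac14+\frac\vartheta2+\frac{\vartheta^2}2,&\vartheta\ge0.\end{cases}$$

As $\vartheta\to-\infty$, the ratio $B(s,\vartheta)/I_1(s,\vartheta)$ tends to $t=h'(s)/\lambda$. Hence $V_\infty\ge t$. For this $t$,

$$w_t(\vartheta)=tm_0e^\vartheta-h(\vartheta)+h(s)-h'(s),\qquad w_t'(\vartheta)=e^\vartheta\big[e^{-s}h'(s)-e^{-\vartheta}h'(\vartheta)\big].$$

The function $e^{-\vartheta}h'(\vartheta)$ increases from zero until $\vartheta=\frac12$ and then decreases to zero. Since $s\ge\ln4>\frac12$, the function $w_t$ first increases, then decreases to $w_t(s)=0$, and then increases again. Its limit at $-\infty$ is

$$h(s)-h'(s)=\tfrac12s^2-\tfrac12s-\tfrac14 .$$

This is positive because $s\ge\ln4>(1+\sqrt3)/2$. So $w_t\ge0$ everywhere, and $V_\infty=t=(\frac12+s)/\lambda$. $\square$
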